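# Multistep Frank-Wolfe Methods Stop Accelerating Exactly in Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Sun (2022) argued that Runge-Kutta discretizations of the Frank-Wolfe flow cannot improve on the rate $O(1/k)$. Their lower bound concerns the distance to the solution, and its hypotheses exclude the classical fourth-order scheme. We prove the lower bound for the objective value and find the smallest dimension in which it holds. There is one smooth convex function on one tetrahedron in $\mathbb R^3$ for which no explicit Runge-Kutta method with algebraic coefficients and nonnegative weights has error $o(1/k)$, from any starting point and for any slowly varying step size schedule. Other real coefficients need only a change of one parameter of the tetrahedron. In the plane, the same methods with step size $c/(c+k)$, $c>1$, have error $o(1/k)$ on every smooth convex problem. When the first stage has positive weight, this gain is at most logarithmic in the worst case, even with freely chosen step sizes.

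## 1 Introduction

Let $\mathcal D\subset\mathbb R^n$ be compact and convex, and let $f:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient. For the problem
$$\underset{x\in\mathcal D}{\text{minimize}}\quad f(x),\tag{1}$$
with optimal value $f^*$, the Frank-Wolfe iteration is
$$s_k\in\underset{s\in\mathcal D}{\operatorname{argmin}}\ \nabla f(x_k)^Ts,\qquad x_{k+1}=x_k+\gamma_k(s_k-x_k).\tag{FW}$$
The point $s_k$ is supplied by a *linear minimization oracle (LMO)*. With $\gamma_k=2/(k+2)$, the error $h_k=f(x_k)-f^*$ is $O(1/k)$.

The matching lower bounds of Jaggi (2013) and Lan (2013) use a dimension that grows with the number of iterations. Pokutta (2026b) forces the order $1/k$ with a single infinite-dimensional instance. On a fixed finite-dimensional problem, exact line search can be within logarithmic factors of $1/k$ (Canon and Cullum, 1968). Prescribed steps, however, are often much faster (Bach, 2021; Wirth et al., 2023), and the error is $o(1/k)$ under a sharpness condition on $\mathcal D$ (Pokutta, 2026a).

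**Discretizing the flow.** The iteration (FW) is Euler's scheme for
$$\dot x(t)=\gamma(t)\,(s(t)-x(t)),\qquad s(t)\in\underset{s\in\mathcal D}{\operatorname{argmin}}\ \nabla f(x(t))^Ts,\tag{FWFlow}$$
a system that goes back to Jacimovic and Geary (1999). For $\gamma(t)=c/(c+t)$ its error is $O(t^{-c})$. Chen and Sun (2022) asked whether Runge-Kutta (RK) schemes recover this speed; see also Chen et al. (2021) and Chen and Sun (2023). They gave an $O(1/k)$ upper bound, together with a scalar example in which $|x_k-x^*|$ is not $o(1/k)$. For Euler's scheme, Harks (2026) proves such a distance bound for general prescribed schedules.

The scalar example leaves two gaps. Its minimizer is interior, so for a fixed smooth objective a distance of order $1/k$ gives an objective error of only $O(1/k^2)$. Its hypotheses also exclude the midpoint rule, Heun's method, the classical fourth-order method and the 3/8 rule.

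**The role of dimension.** We close both gaps, and show that the answer depends on $n$.

- (Positive result.) For $n\le2$ and $c>1$, every RK method with nonnegative weights has error at most $o(1/k)$ on every problem (1). No scalar or planar example can therefore give the lower bound.
- (Negative result.) For $n=3$, one explicit problem forces an error of order $\gamma_k$ infinitely often. The problem does not depend on the schedule, the starting point or the horizon, and it serves all tableaux with algebraic entries and nonnegative weights at once.
- (Line search.) For (FW), and for RK directions with a positive first weight, one planar problem forces $h_k=\Omega(1/(k\log^4k))$ under every choice of step sizes.

To our knowledge, the dimension threshold is new even for (FW).

## 2 Runge-Kutta Frank-Wolfe methods

### 2.1 The family of methods

A $q$-stage tableau $(A,\beta,\omega)$ and a schedule $\gamma$ define the iteration
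$$
\begin{aligned}
\bar x_{k,i}&=x_k+\sum_{r<i}A_{ir}\xi_{k,r}, & s_{k,i}&\in\underset{s\in\mathcal D}{\operatorname{argmin}}\ \nabla f(\bar x_{k,i})^Ts,\\
\xi_{k,i}&=\gamma(k+\omega_i)\,(s_{k,i}-\bar x_{k,i}),\quad & x_{k+1}&=x_k+\sum_{i=1}^q\beta_i\xi_{k,i}.
\end{aligned}\tag{RK}
$$
We call the $\bar x_{k,i}$ *stage points* and write $\gamma_k=\gamma(k)$. Our standing assumptions are the following.

- **(H1)** $A$ is strictly lower triangular, $\omega\ge0$, $\beta\ge0$ and $\sum_i\beta_i=1$.
- **(H2)** $\gamma:[0,\infty)\to(0,\infty)$ is nonincreasing and tends to $0$, and $1/\gamma$ is $\Lambda$-Lipschitz for some $\Lambda$.

Assumption (H2) covers $c/(c+t)$ for all $c>0$ and $(1+t)^{-a}$ for $0<a\le1$.

The lower bound of Chen and Sun has two hypotheses. One is a feasibility condition, which implies $\beta\ge0$ as $k\to\infty$. The other says that the weights cannot be split into two groups of equal sum. Of these we keep only the consequence $\beta\ge0$, which holds for all four schemes named above.

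### 2.2 Convergence behavior by dimension

The proofs are deferred to the appendices.

**Proposition 2.1 (Positive result).** *Let $n\le2$ and $\limsup_k(1/\gamma_{k+1}-1/\gamma_k)<1$. On every problem (1), every run of (RK) satisfies*
$$f(x_k)-f^*\le o(\gamma_k).$$

For $\gamma(t)=c/(c+t)$ the hypothesis reads $c>1$. When $c\le1$, even the flow fails to be $o(1/t)$, as $f(x)=x$ on $[0,1]$ shows.

For the lower bound, write $x=(u,y,z)$ and fix $\alpha\in[1,2]$. Let $\mathcal D_\alpha$ be the tetrahedron with vertices
$$v_1=(-2,0,1),\quad v_2=(-1,0,0),\quad v_3=(\alpha,0,0),\quad v_4=(2\alpha,12,0).$$
Put $r_+=\max\{r,0\}$ and $\rho_m(r)=\int_0^r\min\{1,w_+\}^m\,dw$, so that $\rho_m(r)=r_+^{m+1}/(m+1)$ for $r\le1$. With $\theta_j=2^{-j!}$, define
$$a_j(x)=z-\theta_j(2-y),\qquad b_j(x)=z-\theta_j(4-4y+48u+\theta_j),$$
$$f(x)=\rho_1(u)+\rho_2(-u)+\rho_1(y-1)+\rho_6(z)+\frac12\sum_{j\ge1}\Big(\theta_j\,a_j(x)_+^2+\theta_j^4\,b_j(x)_+^2\Big).\tag{2}$$
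This function is convex and nonnegative. Its gradient is Lipschitz on $\mathbb R^3$ because $\sum_j\theta_j<\infty$. Since $0\in\mathcal D_\alpha$ and $f(0)=0$, we have $f^*=0$.

Let $\mathbb Q(A,\beta)$ be the countable field generated by the entries of $A$ and $\beta$.

**Proposition 2.2 (Negative result).** *Let $\alpha\notin\mathbb Q(A,\beta)$. Apply (RK) to the function (2) on $\mathcal D_\alpha$, with an LMO that returns vertices and breaks ties arbitrarily. For every schedule satisfying (H2) and every starting point,*
$$\limsup_{k\to\infty}\frac{f(x_k)-f^*}{\gamma_k}>0,\qquad\text{and hence}\qquad\limsup_{k\to\infty}\ k\,(f(x_k)-f^*)>0.$$
*In particular, $\alpha=\pi/2$ works for all tableaux with algebraic entries.*

Every tableau admits a suitable $\alpha$, and the example can be padded with zero coordinates. This gives the threshold.

**Corollary 2.3.** *Fix any tableau satisfying (H1), and let $\gamma(t)=c/(c+t)$ with $c>1$. The bound $f(x_k)-f^*\le o(1/k)$ holds for all runs on all problems (1) in $\mathbb R^n$ if and only if $n\le2$.*

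Proposition 2.2 matches the upper bound $O(\gamma_k)$ of Lemma B.1. Like the distance bound of Chen and Sun, it concerns infinitely many iterates rather than every iterate. We do not treat negative weights.

### 2.3 Zig-zagging can move the iterates uphill

Informally, the coordinate $u$ zig-zags with amplitude about $\gamma_k$, and this oscillation drives the other two coordinates.

Overshoots to the right select $v_1$. They lift $z$ until the iterate rests against the hinge $a_j=0$, where $y$ stays small. Once $\gamma_k$ has dropped to about $\theta_j^6$, the term $\rho_6(z)$ pulls the iterate off this hinge. Overshoots to the left then select $v_4$ and carry the iterate into the region $b_j>0$, where $f$ reaches order $\theta_j^6\approx\gamma_k$. The condition on $\alpha$ prevents the stages from cancelling the oscillation.

Two earlier examples are related. Nesterov (2018) showed that zig-zagging across a kink can defeat (FW) on a nonsmooth function. Bolte et al. (2022) built smooth objectives scale by scale on which the iterates of (FW) do not converge. Neither example gives a rate lower bound for a smooth objective.

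## 3 Longer steps along the search direction

Chen and Sun also propose aggressive line searches along the RK direction. We therefore consider any sequence
$$x_{k+1}=x_k+\hat\gamma_k\Big(\sum_i\beta_is_{k,i}+\zeta_k-x_k\Big),\qquad\hat\gamma_k\in[0,1],\quad\|\zeta_k\|\le\varepsilon_0.\tag{3}$$
Here $s_{k,1}$ is a vertex returned by the LMO at $x_k$, and the other $s_{k,i}$ are arbitrary vertices. The steps $\hat\gamma_k$ may be chosen with full knowledge of the problem. The vector $\zeta_k$ absorbs the higher-order terms of (RK). Taking $q=1$ and $\zeta_k=0$ gives (FW) with arbitrary step sizes.

**Proposition 3.1 (Free step sizes).** *Let $\beta$ be as in (H1) with $\beta_1>0$, and let $\alpha\in[1,2]\setminus\mathbb Q(\beta)$. Let*
$$\mathcal D=\operatorname{conv}\{(-2,1),(-1,0),(\alpha,0),(2\alpha,1)\},\qquad x_0\in\mathcal D\setminus\{0\}.$$
*There are $\varepsilon_0,C>0$ with the following properties.*

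*(a) There is a convex $f$ with $L=1$ such that every sequence (3) has $h_k\ge C/(k\log^4k)$ for all $k\ge2$. On this problem, every run of (RK) with weights $\beta$ and a vertex LMO satisfies a bound of the same form for all large $k$.*

*(b) For each $T\ge2$ there is a convex $f$ with $L=1$ such that every sequence (3) has $\min_{k\le T}h_k\ge C/T$.*

Thus Proposition 2.1 cannot be improved to a better power of $k$, and it is not uniform over objectives. The bound of Canon and Cullum has a smaller logarithmic factor than (a), but it concerns exact line search and a subsequence of iterates.

## References

- F. Bach (2021). On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*
- J. Bolte, C. W. Combettes, E. Pauwels (2022). The iterates of the Frank-Wolfe algorithm may not converge. arXiv:2202.08711.
- M. Canon, C. Cullum (1968). A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. *SIAM J. Control* 6.
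- Z. Chen, M. Lee, Y. Sun (2021). Continuous time Frank-Wolfe does not zig-zag, but multistep methods do not accelerate. arXiv:2106.05753.
- Z. Chen, Y. Sun (2022). A multistep Frank-Wolfe method. arXiv:2210.08110.
- Z. Chen, Y. Sun (2023). Reducing discretization error in the Frank-Wolfe method. *AISTATS*.
- T. Harks (2026). Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.
- M. Jacimovic, A. Geary (1999). A continuous conditional gradient method. *Yugoslav J. Oper. Res.* 9.
- M. Jaggi (2013). Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*.
- G. Lan (2013). The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
- Y. Nesterov (2018). Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.* 171.
- S. Pokutta (2026a). Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006.
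- S. Pokutta (2026b). Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621.
- J. W. Siegel, S. Wojtowytsch (2023). A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610.
- E. Wirth, T. Kerdreux, S. Pokutta (2023). Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*.

## Appendix A: One Runge-Kutta step

We measure elapsed time by $\tau(k,l)=\sum_{k\le m<l}\gamma_m$. By (H2), $\gamma_k\ge1/(\gamma_0^{-1}+\Lambda k)$, so $\sum_k\gamma_k=\infty$. Also by (H2),
$$0\le\gamma_k-\gamma(k+r)\le\Lambda r\gamma_k^2\quad(r\ge0),\qquad\gamma_l\ge e^{-\Lambda\tau(k,l)}\gamma_k\quad(l\ge k).\tag{4}$$
The last inequality follows from $\gamma_m/\gamma_{m+1}\le1+\Lambda\gamma_m$.

For fixed $N$, the *block at $k$* consists of the stages $(l,i)$ with $k\le l<k+N$ and $1\le i\le q$.

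**Lemma A.1.** *There are scalars $p_{k,i}=\beta_i\gamma_k+O(\gamma_k^2)$, with sum $P_k$, such that*
$$x_{k+1}=(1-P_k)x_k+\sum_ip_{k,i}s_{k,i}.\tag{5}$$
*Every run satisfies $\operatorname{dist}(x_k,\mathcal D)\to0$. There is a constant $M$ such that $\|\bar x_{k,i}-x_k\|\le M\gamma_k$ and $\|x_{k+1}-x_k\|\le M\gamma_k$. Within the block at $k$,*
$$
\begin{aligned}
x_{l+1}&=x_l+\gamma_k\sum_r\beta_r(s_{l,r}-x_k)+O(\gamma_k^2),\\
\bar x_{l,i}&=x_l+\gamma_k\sum_rA_{ir}(s_{l,r}-x_k)+O(\gamma_k^2).
\end{aligned}\tag{6}
$$

*Proof.* By (4) and induction on $i$,
$$\xi_{k,i}=\gamma_k(s_{k,i}-x_k)+\sum_{r\le i}O(\gamma_k^2)\,(s_{k,r}-x_k),$$
with scalar coefficients that depend only on the tableau and the schedule. This gives (5). Since $\sum_i\beta_is_{k,i}\in\mathcal D$, the distance $d_k=\operatorname{dist}(x_k,\mathcal D)$ satisfies $d_{k+1}\le(1-\gamma_k)d_k+O(\gamma_k^2)(1+d_k)$ for large $k$. Hence $d_k\to0$ and the iterates are bounded. The other claims follow from the same expansion and (4). ∎

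## Appendix B: Proof of the positive result

Fix $\lambda\in(0,1)$ with $1/\gamma_{k+1}-1/\gamma_k\le\lambda$ for large $k$. Then $\gamma_k/\gamma_{k+N}\le1+\lambda N\gamma_k$. The first lemma is the upper bound of Chen and Sun, in the form we need.

**Lemma B.1.** *In any dimension, $h_{k+1}\le(1-\gamma_k)h_k+O(\gamma_k^2)$ and $h_k\le O(\gamma_k)$.*

*Proof.* Let $x^*$ solve (1). Since $\nabla f(\bar x_{k,i})^T(s_{k,i}-x^*)\le0$, smoothness and convexity give
$$\nabla f(x_k)^T(s_{k,i}-x_k)\le-h_k+O(\gamma_k).$$
The first claim follows from (5) and smoothness. Thus $H_k=(h_k)_+/\gamma_k$ satisfies $H_{k+1}\le(1-(1-\lambda)\gamma_k)H_k+O(\gamma_k)$ for large $k$, and is bounded. ∎

Over $N$ iterations, Lemma B.1 allows a discretization error of order $N\gamma_k^2$. In the plane, the factor $N$ can be removed.

**Lemma B.2.** *Let $n=2$ and $C_0=2LM^2+1$. Fix $\varepsilon>0$ and $N\ge1$. For all large $k$ with $h_k\ge\varepsilon\gamma_k$,*
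$$h_{k+N}\le(1-N\gamma_k)h_k+C_0\gamma_k^2.$$

*Proof.* Suppose the claim fails for infinitely many $k$. We take limits along these $k$, passing to subsequences as needed. Write $\gamma=\gamma_k$ and $g=\nabla f(x_k)$.

We may assume $x_k\to x^*$, and $x^*$ solves (1) by Lemmas A.1 and B.1. From $\varepsilon\gamma\le h_k\le\|g\|\,\|x_k-x^*\|$ we get $\|g\|/\gamma\to\infty$. Assume $g/\|g\|\to\mathbf n$, and let $\mathbf t$ be a unit vector orthogonal to $\mathbf n$. The face $F=\operatorname{argmin}_{s\in\mathcal D}\mathbf n^Ts$ is a point or a segment parallel to $\mathbf t$.

Number the stages of the block by $m=1,\dots,Nq$, with stage points $\bar x_m$, oracle outputs $s_m$ and weights $\beta_m$. The gradients $g_m=\nabla f(\bar x_m)=g+O(\gamma)$ also converge in direction to $\mathbf n$. So we may assume $s_m\to s_m^\infty\in F$. Iterating (5) gives
$$x_{k+N}=\tilde x+\sum_mw_m(s_m-x^*),\qquad\tilde x=x^*+\chi(x_k-x^*),$$
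with $w_m=\beta_m\gamma+O(\gamma^2)$ and $\chi=1-N\gamma+O(\gamma^2)$. Note that $\tilde x=x_k+o(\gamma)$. By convexity,
$$f(\tilde x)-f^*\le\chi h_k=(1-N\gamma)h_k+o(\gamma^2).$$
We therefore reach a contradiction once we show
$$f(x_{k+N})-f(\tilde x)\le(2LM^2+o(1))\gamma^2.\tag{7}$$

We use the following observation twice. Suppose that $\hat g=g+O(\gamma)$, and that for each $m$ some minimizer $\hat s_m$ of $\hat g^Ts$ over $\mathcal D$ satisfies $\hat s_m-s_m\to0$. Then
$$\hat g^T(s_m-x^*)\le\hat g^T(s_m-\hat s_m)\le(\hat g-g_m)^T(s_m-\hat s_m)=o(\gamma).$$
Also $\hat g^T(s_m-x^*)\ge-o(1)$, since $\hat g\to\nabla f(x^*)$ and $x^*$ is optimal. Any negative $w_m$ is $O(\gamma^2)$, so
$$\hat g^T(x_{k+N}-\tilde x)\le o(\gamma^2).\tag{8}$$

*Case 1: $|g^T\mathbf t|/\gamma\to\infty$.* Orient $\mathbf t$ so that $g^T\mathbf t>0$, and let $s_F$ minimize $\mathbf t^Ts$ over $F$. Any vector $g'=g+O(\gamma)$ has positive components along both $\mathbf n$ and $\mathbf t$. If $s$ minimizes $g'^Ts$ over $\mathcal D$, then $g'^T(s-s_F)\le0\le\mathbf n^T(s-s_F)$. This forces $\mathbf t^T(s-s_F)\le0$. The cluster points of $s$ lie in $F$, so $s\to s_F$.

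This applies to every $g_m$ and to $\hat g=\nabla f(x_{k+N})$. Hence (8) holds for this $\hat g$, and (7) follows by convexity.

*Case 2: $g^T\mathbf t=O(\gamma)$.* Take $\hat g=(g^T\mathbf n)\mathbf n$ and $\hat s_m=s_m^\infty$, so that (8) holds. The function $\Psi(x)=f(x)-\hat g^Tx$ has gradient $O(\gamma)$ within distance $O(\gamma)$ of $x_k$. In particular, $\Psi(x_{k+N})-\Psi(\tilde x)=O(\gamma^2)$.

If $x^*\notin F$, then $\mathbf n^T(s_m^\infty-x^*)$ is a negative constant. Since $\|\hat g\|/\gamma\to\infty$, we get $\hat g^T(x_{k+N}-\tilde x)/\gamma^2\to-\infty$, and (7) holds.

If $x^*\in F$, write $s_m^\infty-x^*=\sigma_m\mathbf t$. By the Arzelà-Ascoli theorem, we may assume that the functions
$$r\mapsto\gamma^{-2}\big(\Psi(x_k+\gamma r\mathbf t)-\Psi(x_k)\big)$$
converge locally uniformly, together with their derivatives. The limit $\Phi$ is convex, has an $L$-Lipschitz derivative, and satisfies $\Phi(0)=0$. By (6),
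$$x_{k+l}=x_k+\gamma r_l\mathbf t+o(\gamma),\qquad\bar x_m=x_k+\gamma\bar r_m\mathbf t+o(\gamma)$$
for constants $r_l$ and $\bar r_m$. Here $r_0=0$, and $r_{l+1}-r_l$ is the sum of $\beta_m\sigma_m$ over the stages of iteration $k+l$. For these stages, $\bar r_m$ lies in $I_l=[r_l-M,r_l+M]$, and so does $r_{l+1}$.

Because $x^*\in F$, we have $g_m^T(s_m-x^*)\le0\le\hat g^T(s_m-x^*)$. Thus $\nabla\Psi(\bar x_m)^T(s_m-x^*)\le0$. Dividing by $\gamma$ and passing to the limit gives $\Phi'(\bar r_m)\sigma_m\le0$. There are two possibilities for each $l$.

- If $\Phi'$ has no zero in $I_l$, it has constant sign there. Since $\beta\ge0$, the step is downhill and $\Phi(r_{l+1})\le\Phi(r_l)$.
- Otherwise $r_{l+1}$ is within $2M$ of a minimizer of $\Phi$, so $\Phi(r_{l+1})\le\min\Phi+2LM^2\le2LM^2$.

By induction, $\Phi(r_N)\le2LM^2$. Finally, $\gamma^{-2}(\Psi(x_{k+N})-\Psi(\tilde x))\to\Phi(r_N)$. Together with (8), this gives (7). ∎

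**Proof of Proposition 2.1.** A scalar problem embeds in the plane, so let $n=2$. Fix $\varepsilon>0$ and an integer $N\ge(2C_0+1)/((1-\lambda)\varepsilon)$. Let $H_k=(h_k)_+/\gamma_k$, with $k$ large. If $H_k\ge\varepsilon$, Lemma B.2 gives
$$H_{k+N}\le(1+\lambda N\gamma_k)\big((1-N\gamma_k)H_k+C_0\gamma_k\big)\le H_k-\gamma_k.$$
If $H_k<\varepsilon$, Lemma B.1 gives $H_{k+N}\le2\varepsilon$. Since $\gamma_k$ is monotone, its sum diverges along every residue class modulo $N$. Hence $H_k\le2\varepsilon$ for all large $k$. ∎

## Appendix C: Proof of the negative result

Write $\nabla f=(g_u,g_y,g_z)$ for the function (2). We have $g_y,g_z\ge0$ everywhere. The values of $\nabla f^Tv$ at $v_1,\dots,v_4$ are
$$-2g_u+g_z,\qquad-g_u,\qquad\alpha g_u,\qquad2\alpha g_u+12g_y.$$
The LMO therefore obeys three rules.

- **(O1)** It returns $v_1$ or $v_2$ if $g_u>0$, and $v_3$ or $v_4$ if $g_u<0$.
- **(O2)** It returns $v_1$ if $g_u>g_z$, and does not return $v_1$ if $g_u<g_z$.
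- **(O3)** It returns $v_4$ if $-\alpha g_u>12g_y$, and does not return $v_4$ if $-\alpha g_u<12g_y$.

In the block at $k$, give stage $(l,i)$ the weight $\beta_i/N$. Given $\eta>0$, call the stage *right* if $\bar u_{l,i}>\eta\gamma_k$, *left* if $\bar u_{l,i}<-\eta\gamma_k$, and *central* otherwise.

**Lemma C.1 (Zig-zagging persists).** *For every $K>0$ there are $N\ge1$ and $\eta\in(0,1)$ such that the following holds for all large $k$. Suppose that $|u_k|,|u_{k+N}|\le K\gamma_k$, that the right stages return $v_1$ or $v_2$, and that the left stages return $v_3$ or $v_4$. Then the right stages have total weight at least $1/6$, and so do the left stages.*

*Proof.* Let $\|A\|_\infty$ be the largest absolute row sum of $A$. Put $N_0=\lceil4\|A\|_\infty\rceil+1$, and fix $N\ge30(N_0+2K+1)$.

Let $\sigma_{l,i}$ be the first coordinate of $s_{l,i}$. It has the form $\alpha\sigma'-\sigma''$, with nonnegative integers satisfying $1\le\sigma'+\sigma''\le2$. For two stages of the block with $l<l'$, (6) and $u_k=O(\gamma_k)$ give
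$$\frac{\bar u_{l',i'}-\bar u_{l,i}}{\gamma_k}=\sum_{m=l}^{l'-1}\sum_r\beta_r\sigma_{m,r}+\sum_rA_{i'r}\sigma_{l',r}-\sum_rA_{ir}\sigma_{l,r}+O(\gamma_k).$$
The main term equals $\alpha Q'-Q''$, where $Q',Q''\in\mathbb Q(A,\beta)$ and
$$Q'+Q''\ge l'-l-4\|A\|_\infty.$$
If $l'-l\ge N_0$, then $(Q',Q'')\ne(0,0)$. The main term is then nonzero, because $\alpha\notin\mathbb Q(A,\beta)$.

The main term ranges over a finite set that does not depend on $k$. Choose $\eta\in(0,1)$ so that every nonzero element of this set exceeds $3\eta$ in modulus. For large $k$, two central stages are then fewer than $N_0$ iterations apart. Their total weight $w_0$ is thus at most $N_0/N$.

Let $w_+$ and $w_-$ be the weights of the right and left stages, and let $\bar\sigma$ be the weighted mean of the $\sigma_{l,i}$. By (6), $|\bar\sigma|\le(2K+1)/N$ for large $k$. Since $1\le\alpha\le2$,
$$1-3(w_++w_0)\le\bar\sigma\le-1+5(w_-+w_0).$$
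Hence $w_\pm\ge\frac15-(N_0+2K+1)/N\ge\frac16$. ∎

**Proof of Proposition 2.2.** Suppose, for a contradiction, that $f(x_k)=o(\gamma_k)$. Put $K=2M+2$, take $N$ and $\eta$ from Lemma C.1, and set
$$R=\frac{16\cdot3^6}{\eta},\qquad\delta=\frac{1}{2\cdot3^6(K+M)}.$$
We work at one scale $\theta=\theta_j$. All asymptotic notation refers to $j\to\infty$ and is uniform over the indices considered.

Let $k_0\le k_1\le k_2$ be the first indices at which $\gamma_k$ is at most $\theta^4$, $R\theta^6$ and $\delta\theta^6$, respectively. Write $k\oplus T$ for the first $l$ with $\tau(k,l)\ge T$, and define the windows
$$W=[k_0,\ k_2\oplus10],\qquad W'=[k_0\oplus2,\ k_2\oplus9].$$
By (4), we have $\gamma_{k_0}\sim\theta^4$ and $\tau(k_0,k_1)\to\infty$. There is also a constant $\delta_1>0$, independent of $j$, with
$$\delta_1\theta^6\le\gamma_k\le\theta^4\qquad(k\in W).\tag{9}$$

*Step 1: only scale $j$ matters.* Let $k\in W$. Each term of (2) at $x_k$ is at most $\theta^4$, and the stage points are within $M\theta^4$ of $x_k$. Moreover $y,z\ge0$ on $\mathcal D_\alpha$, and $\operatorname{dist}(x_k,\mathcal D_\alpha)\to0$. So at $x_k$ and at its stage points,
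$$|u|=O(\theta^{4/3}),\quad-o(1)\le y\le1+O(\theta^2),\quad a_j\le O(\theta^{3/2}),\quad-o(1)\le z\le3\theta.\tag{10}$$

Since $\theta=o(\theta_{j-1}^2)$, it follows that $a_i<0$ and $b_i<0$ for all $i<j$. The terms with $i>j$ contribute $O(\theta^{j+1})=o(\gamma_k^2)$ to the gradient. Define
$$\mu=\theta\,(a_j)_+,\qquad\nu=\theta^4(b_j)_+,\qquad\Pi=z_+^6+\mu+\nu.$$
At $x_k$ and its stage points we then have
$$
\begin{aligned}
g_u&=u_+-(-u)_+^2-48\theta\nu+o(\gamma_k^2),\\
g_y&=(y-1)_++\theta\mu+4\theta\nu+o(\gamma_k^2),\\
g_z&=\Pi+o(\gamma_k^2).
\end{aligned}\tag{11}
$$

By (10), $\nu=O(\theta^5)$. By (9), $\theta\nu(x_k)\le\sqrt{2\theta^6f(x_k)}=o(\gamma_k)$. Passing to a stage point changes $\theta\nu$ by $O(\theta^5\gamma_k)$, so $\theta\nu=o(\gamma_k)$ there too. Consequently, $g_u$ has the sign of $u$ whenever $|u|\ge\eta\gamma_k$.

We also record the identity
$$a_j-b_j=\theta(2-3y+48u+\theta)=\theta(2-3y+o(1)).\tag{12}$$

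*Step 2: $|u_k|\le K\gamma_k$ for all $k\in W$ with $k\ge k_0\oplus1$.* Suppose $|u_k|>(M+1)\gamma_k$. Then $g_u$ has the sign of $u_k$ at every stage point. By (O1), every returned vertex has a first coordinate of the opposite sign and of modulus at least $1$. The step is too short to change the sign of $u$, so $|u_{k+1}|\le|u_k|-\gamma_k/2$.

If instead $|u_k|\le(M+1)\gamma_k$, then $|u_{k+1}|\le(K-1)\gamma_k$.

Since $K\gamma_{k+1}\ge(K-\frac12)\gamma_k$, the bound $|u_k|\le K\gamma_k$ persists once it holds. It is reached by $k_0\oplus1$, because $u_{k_0}=o(1)$. Lemma C.1 therefore applies to every block starting in $[k_0\oplus1,k_2\oplus9]$.

*Step 3: zig-zagging lifts $z$.* We show that
$$\Pi\ge\eta\gamma_k/4\quad\text{at $x_k$ and its stage points, for all }k\in W'.\tag{13}$$
Divide the iterations from $k_0\oplus1$ onward into consecutive blocks. The function $\Pi$ is $O(\theta)$-Lipschitz on $\{z\le3\theta\}$, so it varies by $o(\gamma_k)$ over the block at $k$.

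Suppose a block starts with $\Pi(x_k)\le\eta\gamma_k/2$. By (11), $g_u>g_z$ at its right stages, so these return $v_1$. Lemma C.1, (6) and $z_k\le3\theta$ give
$$z_{k+N}\ge z_k+N\gamma_k/7.$$
The terms of $a_j$ and $b_j$ other than $z$ change by only $O(\theta\gamma_k)$. Thus $z$, $a_j$ and $b_j$ all increase, and the ratio $\Pi(x_k)/\gamma_k$ does not decrease from this block to the next.

Because $|z|=o(1)$ on $W$, such blocks cannot cover the whole interval from $k_0\oplus1$ to $k_0\oplus2$. Some block before $k_0\oplus2$ therefore starts with ratio above $\eta/2$. Any block that starts above $\eta/2$ ends above $\eta/2-o(1)$, and the other blocks do not lower the ratio. All later blocks thus start with ratio at least $\eta/2-o(1)$. This proves (13).

*Step 4: $y_{k_1}\le1/2$.* Let $k_0\oplus2\le k<k_1$. At the stage points, $z_+^6\le3^6\theta^6\le\eta\gamma_k/16$.

Suppose also that $\nu=o(\gamma_k)$ there. Then (13) gives $\mu\ge\eta\gamma_k/8$. By (11) and Step 2,
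$$12g_y\ge\eta\theta\gamma_k,\qquad-\alpha g_u\le O(\gamma_k^2)+o(\theta\gamma_k)=o(\theta\gamma_k).$$
By (O3), no stage returns $v_4$. So (5) gives $y_{k+1}=(1-P_k)y_k$.

The supposition holds for $k\le k_0\oplus4$, because there $\gamma_k$ is of order $\theta^4$ while $\nu=O(\theta^5)$. Hence $y_{k_0\oplus4}\le e^{-2}+o(1)<1/2$. It also holds whenever $y_k\le1/2$, because (10) and (12) then give $b_j<0$ at the stage points. By induction, $y_{k_1}\le1/2$.

*Step 5: off the first hinge, $y$ rises.* We claim that for $k\in W'$,
$$y_k\le1-\theta\ \text{ and }\ a_j(x_k)\le-\theta/8\quad\Longrightarrow\quad y_{k+N}\ge y_k+N\gamma_k/2.\tag{14}$$
Under these hypotheses, $y<1$ and $\mu=0$ throughout the block. At a left stage, (11) and $\alpha\ge1$ give
$$-\alpha g_u-12g_y\ge\eta^2\gamma_k^2+48(\alpha-1)\theta\nu-o(\gamma_k^2)>0.$$
Every left stage therefore returns $v_4$. By Lemma C.1, the weighted mean of the second coordinates of the returned vertices is at least $12/6=2$. Since $y_k\le1$, (6) gives (14).

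*Step 6: $y$ reaches $3/4$.* Let $k\in W'$ with $k\ge k_2$, and suppose $z_k\ge\theta/2$. At the stage points,
$$g_z\ge(\theta/3)^6>(K+M)\delta\theta^6\ge g_u.$$
By (O2), no stage returns $v_1$, so $z_{k+1}=(1-P_k)z_k$.

Since $z_{k_2}\le3\theta$ and $3e^{-2}<1/2$, the height drops below $\theta/2$ by $k_2\oplus2$. It then stays at most $\theta/2+M\theta^4$ for the rest of $W'$. From $k_2\oplus2$ onward, (14) therefore applies whenever $y_k<3/4$. It raises $y$ at a rate of at least $1/2$ per unit of time, so $y$ reaches $3/4$ before $k_2\oplus5$.

Let $k_3$ be the first index after $k_1$ with $y_{k_3}\ge3/4$. Then $k_3\le k_2\oplus5$. By Step 4 and the minimality of $k_3$, we have $y_{k_3}=3/4+o(1)$.

*Step 7: the iterate crosses the second hinge.* For $k\in W$ with $k\ge k_1$, our assumption gives $f(x_k)=o(\theta^6)$. Hence
$$b_j(x_k)\le o(\theta),\qquad\text{that is,}\qquad z_k\le4\theta(1-y_k)+o(\theta).\tag{15}$$
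By (12), it follows that $a_j(x_k)\le-\theta/8$ whenever $y_k\ge3/4$. In particular, $\mu(x_{k_3})=0$.

If $z_{k_3}\le\theta/2$, then $\nu(x_{k_3})=0$ as well, and (13) and (9) give $(z_{k_3})_+^6\ge\eta\delta_1\theta^6/4$. In either case,
$$z_{k_3}\ge\delta_2\theta,\qquad\delta_2=\min\{1/2,\ (\eta\delta_1/4)^{1/6}\}.$$

Now apply (14) to consecutive blocks starting at $k_3$. We reach an index $k_4\in W'$ with $y_{k_4}>1-\theta$ and $\tau(k_3,k_4)\le1$. All vertices have $z\ge0$ and $\beta\ge0$, so $z_{k+1}\ge(1-\gamma_k)z_k-O(\gamma_k^2)$. Therefore
$$z_{k_4}\ge\delta_2\theta/3-O(\theta^4).$$
But (15) gives $z_{k_4}\le o(\theta)$, a contradiction for large $j$.

Thus $\limsup_kf(x_k)/\gamma_k>0$. The second assertion follows from $\gamma_k\ge1/(\gamma_0^{-1}+\Lambda k)$. ∎

## Appendix D: Proof of the result on free step sizes

We show that a sequence (3) can be no faster than scalar gradient descent. The slowness of gradient methods on flat convex functions is well known; see Siegel and Wojtowytsch (2023).

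**Proof of Proposition 3.1.** Let $f(u,z)=u^2/2+Z(z)$, where $Z$ is convex, vanishes on $(-\infty,0]$ and has a $1$-Lipschitz derivative. Then $f^*=0$ and $(Z')^2\le2Z$. Comparing the four vertices shows that the LMO can return a vertex of height $0$ only if $|u|\le Z'(z)$.

Let $\kappa$ be one fifth of the smallest positive weight, and put
$$\sigma=\min_{\sigma_i\in\{-1,\alpha\}}\Big|\sum_i\beta_i\sigma_i\Big|.$$
Since $\alpha\notin\mathbb Q(\beta)$, we have $0<\sigma\le1$. Define
$$\varepsilon_0=\kappa\sigma/4,\qquad V_k=z_k+\kappa|u_k|,\qquad G(w)=w-Z'(w)/2.$$
We claim that
$$V_{k+1}\ge(1-\hat\gamma_k)\,G(V_k)+\hat\gamma_k\,\kappa\sigma/2.\tag{16}$$

First take $\zeta_k=0$, and let $\bar s=\sum_i\beta_is_{k,i}$.

- Suppose some vertex of positive weight has height $1$. Then $\bar s_z\ge5\kappa$ and $|\bar s_u|\le4$, so $V_{k+1}\ge(1-\hat\gamma_k)V_k+\hat\gamma_k\kappa$.
- Otherwise $|\bar s_u|\ge\sigma$, so $V_{k+1}\ge(1-\hat\gamma_k)(V_k-2\kappa|u_k|)+\hat\gamma_k\kappa\sigma$. In this case $s_{k,1}$ has height $0$, so $|u_k|\le Z'(z_k)\le Z'(V_k)$.

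We have $2\kappa\le1/2$, and a nonzero $\zeta_k$ changes $V_{k+1}$ by at most $2\hat\gamma_k\varepsilon_0$. This proves (16).

Let $w_0=\min\{V_0,\kappa\sigma/2\}\in(0,1/10]$ and $w_{k+1}=G(w_k)$. The map $G$ is increasing, and $w/2\le G(w)\le w$ for $w\ge0$. By (16) and induction, $V_k\ge w_k>0$. Convexity of $Z$ then gives
$$f(x_k)\ge\tfrac12u_k^2+Z(w_k)-\kappa|u_k|Z'(w_k)\ge Z(w_k)-\tfrac12\kappa^2Z'(w_k)^2\ge\tfrac12Z(w_k).\tag{17}$$

*(a)* Take $Z(z)=e^{-1/z}$ on $(0,1/10]$, continued along its tangent line for $z>1/10$. On that interval, $0\le Z''(z)\le z^{-4}e^{-1/z}\le1$. By convexity,
$$Z(w_{k+1})\ge Z(w_k)-\tfrac12Z'(w_k)^2=Z(w_k)\Big(1-\frac{Z(w_k)}{2w_k^4}\Big).$$
Hence the increasing sequence $U_k=1/Z(w_k)$ satisfies
$$U_{k+1}\le U_k+w_k^{-4}=U_k+\log^4U_k.$$
It follows that $U_k\le U_0+k\log^4U_k$, so $U_k=O(k\log^4k)$. With (17), this is the stated bound.

By Lemma A.1, a run of (RK) has the form (3) from some index on, with $\hat\gamma_k=\gamma_k$ and $\zeta_k=O(\gamma_k)$. While $V_k\le0$, (16) gives $V_{k+1}\ge V_k+\gamma_k\kappa\sigma/2$. So $V_k>0$ at some later index, and the argument above applies from there.

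*(b)* Take $Z'(z)=\min\{z_+,w_0/T\}$. Then $w_k\ge w_0/2$ for $k\le T$, and $Z(w_0/2)\ge w_0^2/(4T)$. By (17), $f(x_k)\ge w_0^2/(8T)$ for all $k\le T$. ∎
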